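# Fitting a Moving Smile: Simultaneous Confidence Bands for the Implied Volatility Surface from Noisy Asynchronous Trades

Claude

*Autonomous unpublished manuscript*

**Abstract**

Options trade one at a time, at prices that contain errors, while the implied volatility surface moves. We construct real-time confidence bands for the current surface, simultaneous over a strike interval and finitely many expiries. The $n$ trades arrive at equally spaced times. Contracts and errors are i.i.d. and independent of the market, with known contract distribution, known error variances and bounded tenth error moments. No pricing model is assumed: option prices are conditional expectations under a martingale measure, and the underlying is square integrable. At almost every time, our kernel estimator has a mixed Gaussian limit in the uniform norm at rate $n^{-1/4}$. Wherever implied volatilities exist, this gives bands with exact asymptotic coverage and no undersmoothing. For Gaussian errors we prove a lower bound on the width of a band, valid in each market even if its law is known. Our width approaches this bound as a regularization parameter tends to zero. An explicit choice of the parameter attains it for Itô martingales with Hölder continuous volatility and jump activity below two.

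**Keywords:** implied volatility surface, confidence bands, asynchronous trading, measurement error, kernel smoothing, filtering

## 1 Introduction

A fitted implied volatility surface (IVS) is useful only if one knows how far it may be from the surface that prevails now. Transaction data make this hard to judge. Each trade concerns a single contract, its price carries an error, and the market has moved by the time the next contract trades.

Fengler and Wang (2003) address the errors by fitting the Black-Scholes (BS) formula locally in price space. They stress that traders need confidence bands to recognize a change in the IVS. Their limit theorem is pointwise, has no bias term, and treats the pooled trades of a session as a sample from one surface. Later work imposes shape constraints (Aït-Sahalia and Duarte, 2003; Fengler, 2009) or derives confidence sets for fixed option-implied curves (Söhl, 2014; Härdle et al., 2015). Andersen et al. (2015) recover a moving state from option panels within a parametric model. The closest nonparametric work we know is Dalderop (2020), who localizes kernel regressions in time as well as in moneyness.

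A moving surface seems to make inference harder, because smoothing over time adds another bias. We show that absence of arbitrage makes this bias tractable. Option prices are martingales, so at almost every time their recent increments look like a Brownian motion with some covariance operator $\Sigma_t$. The bias is then asymptotically Gaussian, and its covariance can be estimated. Option prices are also convex in the strike, which makes this approximation hold uniformly over strikes.

Our estimator corrects a pilot fit by a weighted sum of pricing residuals. The weight of a trade is given by the operator-valued kernel

$$
u\mapsto Ge^{-uG},\qquad G=(\widehat\Sigma+\delta\Lambda)^{1/2},
$$

where $u$ is the age of the trade in units of $n^{-1/2}$, $\widehat\Sigma$ estimates $\Sigma_t$, and $\delta\Lambda$ is a regularizer. Each direction in the space of surfaces thus receives its own bandwidth in time.

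Under the sampling assumptions of Section 2, which include known trading frequencies and error variances, we prove three results. Each holds at almost every time, in every arbitrage-free market with a square integrable underlying.

1. The estimator has a mixed Gaussian limit at rate $n^{-1/4}$, uniformly over contracts.
2. Where implied volatilities exist, it yields simultaneous IVS bands with exact asymptotic coverage. Errors in the price of the underlying are accounted for.
3. With Gaussian errors, no band based on the trades can improve on the Gaussian law with covariance $\Sigma_t^{1/2}$, even if the true model is known. Our bands reach this limit as $\delta\downarrow0$.

Under an additional regularity condition, $\delta=1/\log n$ attains the limit.

Several ideas have finite-dimensional precedents. The square root $\Sigma^{1/2}$ is the stationary solution of the Riccati equation of Kalman and Bucy (1961). It appears in small-noise filtering (Picard, 1986) and in efficiency bounds for covariation estimation (Bibinger et al., 2014). The Gaussian nature of the bias for a Brownian target and the optimality of exponential weights are known from spot volatility estimation (Foster and Nelson, 1996; Figueroa-López and Li, 2020). Livieri and Palmari (2026) study optimal gains for observation-driven filters, and Donker van Heel and Shephard (2026) filter a noisy efficient price trade by trade. To our knowledge, uniform inference and a matching efficiency bound for a continuum of option prices are new, as is the absence of regularity conditions on the dynamics.

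Section 2 defines the estimator and states the results. Section 3 discusses their use, and Section 4 concludes. The proofs are in the appendix.

## 2 Kernel Smoothing of a Moving IVS

The trading session is $[0,1]$, and interest rates and dividends are zero. There are $m$ strings of options. String $k$ consists of calls, or of puts, with expiry $T_k>1$ and strikes in $I=[K_-,K_+]\subset(0,\infty)$. Writing $\circ$ for the future on the underlying, the set of contracts is

$$
\mathcal Z=\{\circ\}\cup\big(I\times\{1,\dots,m\}\big).
$$

Let $X_t(z)$ be the efficient price of contract $z$, with $X_t(\circ)=S_t$. For a call, the implied volatility $\sigma_t(z)$ is the volatility at which the BS formula with underlying $S_t$ returns $X_t(z)$.

We use the following assumptions.

**(A1)** The market filtration $(\mathcal F_t)$ satisfies the usual conditions. Under a measure $Q$, the process $S$ is a nonnegative martingale with $E_QS_1^2<\infty$, and option prices are conditional expectations of payoffs. The physical measure satisfies $P\ll Q$ on $\mathcal F_1$.

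**(A2)** At time $t_i=i/n$ we observe a contract $Z_i$ and the price $Y_i=X_{t_i}(Z_i)+\varepsilon_i$. Under both measures the pairs $(Z_i,\varepsilon_i)$ are i.i.d. with the same law, and independent of the market. Given $Z_i=z$, the error has mean zero, variance $1/W(z)$ and a tenth moment bounded in $z$. The function $W$ is bounded away from zero and infinity.

**(A3)** The law $\pi$ of $Z_i$ charges $\circ$, and on each string it has a density bounded away from zero and infinity. Both $\pi$ and $W$ are known.

**(A4)** $\mathcal C$ is a nonempty finite union of closed strike intervals on call strings. For almost every $t$, $Q$-almost surely, $(S_t-K)^+<X_t(K,k)<S_t$ on $\mathcal C$.

Assumption (A1) is our only assumption on the dynamics. It permits stochastic or rough volatility, jumps, infinitely many factors and atoms in the risk-neutral distribution. In (A2) the underlying, too, is observed only through noisy trades. Assumption (A4) says that implied volatilities exist on $\mathcal C$.

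Let $\rho(dz)=W(z)\pi(dz)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, as well as all covariance operators and square roots, refer to $L^2(\rho)$.

Let $\mathcal V_j$ be the space of functions on $\mathcal Z$ that are affine on each of the $2^j$ dyadic cells of each string. Let $\Pi_j$ be the orthogonal projection onto it. Following Alpert (1993), choose an orthonormal basis $(\psi_\lambda)$ in levels $|\lambda|=0,1,\dots$. Level $0$ spans $\mathcal V_0$. Level $j\ge1$ spans $\mathcal V_j\ominus\mathcal V_{j-1}$, with two functions supported on each cell of generation $j-1$. Put

$$
\Psi_j(z)=\sum_{|\lambda|\le j}\psi_\lambda(z)\psi_\lambda,\qquad g_j=2^{-5j/4},\qquad \Lambda\psi_\lambda=g_{|\lambda|}^2\psi_\lambda .
$$

Let $H$ be the Hilbert space with norm $\|f\|_H=\|\Lambda^{-1/2}f\|$.

Fix $t\in(0,1)$ and $\delta>0$, and set

$$
h=n^{-1/2},\quad b=n^{-1/10},\quad k_n=\lceil n^{1/10}\rceil,\quad J_0=\lfloor \tfrac1{20}\log_2n\rfloor,\quad J=\lfloor\tfrac3{10}\log_2n\rfloor .
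$$

The pilot $\bar X(s)$ is the mean of $W(Z_i)Y_i\Psi_{J_0}(Z_i)$ over the last $\lceil\sqrt n\rceil$ trades up to time $s$. With $s_k=t-2b+kb/k_n$ and $\Delta_k=\bar X(s_k)-\bar X(s_{k-1})$, let

$$
\widehat\Sigma=\frac1b\sum_{k=1}^{k_n}\Delta_k\otimes\Delta_k,\qquad G=(\widehat\Sigma+\delta\Lambda)^{1/2}.
$$

The operator $G$ leaves $\mathcal V_J$ invariant. Write $\bar X=\bar X(t-b)$, and let $n_b$ be the number of trades in $(t-b,t]$. Our estimator is

$$
\widehat X_t=\bar X+\sum_{l=0}^{n_b-1}A_l\,W(Z_i)\{Y_i-\bar X(Z_i)\}\Psi_J(Z_i),
\qquad i=\lfloor nt\rfloor-l, \tag{1}
$$

with weights

$$
A_l=\int_{lh}^{(l+1)h}Ge^{-uG}du=(1-e^{-hG})e^{-lhG}.
$$

It uses no trade later than $t$.

Define the spot covariance $\Sigma_t$ by

$$
\langle\psi_\lambda,\Sigma_t\psi_\mu\rangle=\frac d{dt}\big[\langle X,\psi_\lambda\rangle,\langle X,\psi_\mu\rangle\big]_t .
$$

The derivative exists almost surely at almost every $t$, because a quadratic covariation has finite variation. For an injective nonnegative operator $G$, put

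$$
V(\Sigma,G)=\frac G2+\int_0^\infty e^{-uG}\,\Sigma\, e^{-uG}du. \tag{2}
$$

Let $G_\delta=(\Sigma_t+\delta\Lambda)^{1/2}$. Set $V_\delta=V(\Sigma_t,G_\delta)$ for $\delta>0$, and $V_0=\Sigma_t^{1/2}$. Given $\mathcal F_{t-}$, let $\xi_\delta$ be centered Gaussian with covariance $V_\delta$. It is almost surely a bounded function on $\mathcal Z$.

Stable convergence below means joint convergence in law with every $\mathcal F_{t-}$-measurable variable. All statements hold under both $P$ and $Q$.

**THEOREM 1.** *Assume (A1)–(A3) and fix $\delta>0$. For almost every $t$,*

$$
n^{1/4}(\widehat X_t-X_t)\longrightarrow\xi_\delta
$$

*stably, in the uniform norm on $\mathcal Z$. Moreover $\Sigma_t^{1/2}\le V_\delta\le G_\delta$.*

The first term in (2) comes from the measurement errors. The second comes from the movement of the surface and takes the place of a bias.

Let $\widehat\sigma_t(z)$ be the implied volatility of the price $\widehat X_t(z)$ at the underlying $\widehat X_t(\circ)$, defined arbitrarily if there is none. The linearization of the BS inversion is

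$$
Lf(z)=\frac{f(z)-\Phi(d_1)f(\circ)}{S_t\sqrt\tau\,\phi(d_1)},\qquad
d_1=\frac{\log(S_t/K)+\sigma_t^2(z)\tau/2}{\sigma_t(z)\sqrt\tau}, \tag{3}
$$

for $z=(K,k)$ and $\tau=T_k-t$. Write $\|f\|_{\mathcal C}=\sup_{\mathcal C}|f|$. Let $F_\delta$ be the distribution function of $\|L\xi_\delta\|_{\mathcal C}$ given $\mathcal F_{t-}$, and $q_\delta$ its $(1-\alpha)$-quantile, where $0<\alpha<1$.

Let $\widehat q$ be the same quantile computed from the data. That is, $L$ is evaluated at $\widehat X_t$, and $V_\delta$ is replaced by the restriction $\widehat V$ of $V(\widehat\Sigma,G)$ to $\mathcal V_J$.

**THEOREM 2.** *Assume (A1)–(A4) and fix $\delta>0$. For almost every $t$, $n^{1/4}(\widehat\sigma_t-\sigma_t)\to L\xi_\delta$ stably and uniformly on $\mathcal C$, and $\widehat q\to q_\delta$ in probability. For every $U\in\mathcal F_{t-}$,*

$$
P\Big(U\cap\big\{\|\widehat\sigma_t-\sigma_t\|_{\mathcal C}\le n^{-1/4}\widehat q\,\big\}\Big)\longrightarrow(1-\alpha)P(U).
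$$

Coverage is therefore also exact conditionally on a past event, such as a period of high volatility. The next result shows how narrow any band can be.

**THEOREM 3.** *Assume (A1)–(A4) with conditionally Gaussian errors. The following holds for almost every $t$. Let $\tilde\sigma_n$ be any estimator based on the law of the market, the trades up to $t$, and the whole market history $\mathcal F_{t-a_n}$, where $\sqrt n\,a_n\to\infty$. Then for every finite $\mathcal F_{t-}$-measurable $c\ge0$,*

$$
\limsup_{n\to\infty}P\big(\|\tilde\sigma_n-\sigma_t\|_{\mathcal C}\le n^{-1/4}c\big)\le E_P\,F_0(c).
$$

*In particular, if $c<q_0$ almost surely, the band $\tilde\sigma_n\pm n^{-1/4}c$ has asymptotic coverage below $1-\alpha$.*

**COROLLARY 1.** *Under (A1)–(A4), for almost every $t$, $q_\delta\to q_0$ almost surely as $\delta\downarrow0$.*

Theorem 3 is a statement about each market separately, not about a least favorable one. With Corollary 1 it says that knowledge of the true pricing model cannot shorten the band, to first order, beyond what a small $\delta$ achieves.

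To let $\delta$ depend on $n$ explicitly, we add a condition of the kind usual in high-frequency econometrics.

**(A5)** Under $Q$, $X_s=X_0+\int_0^s\Gamma_u\,dB_u+R_s$. Here $B$ is a possibly cylindrical Brownian motion, $\Gamma_u$ is Hilbert-Schmidt with values in $H$, and $R$ is a purely discontinuous martingale. For some $\gamma>0$ and $p\in[1,2)$,

$$
E\|\Gamma_s-\Gamma_u\|_{HS}^2\le C|s-u|^\gamma,\qquad E\|R_s-R_u\|_H^p\le C|s-u| .
$$

**THEOREM 4.** *Assume (A1)–(A5) and use $\delta=1/\log n$ in (1). For almost every $t$, the limits in Theorems 1 and 2 hold with $\xi_0$ and $q_0$ in place of $\xi_\delta$ and $q_\delta$. The coverage statement holds for every $U\in\mathcal F_{t-}$ contained in $\{q_0>0\}$.*

For Gaussian errors this band attains the bound of Theorem 3. Neither $\gamma$ nor $p$ has to be known.

## 3 Applications

### 3.1 Weights, Kernels, and Computation

The weight $W$ is the precision of a quote, so contracts with wide spreads count for less. Puts and calls of the same expiry can enter as separate strings.

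All computations take place in $\mathcal V_J$, which has dimension $O(n^{3/10})$. Let $w_a$ be the eigenvalues of $G$ on this space. In its eigenbasis, (1) is a collection of exponentially weighted averages with bandwidths $h/w_a$, and

$$
\widehat V_{aa'}=\frac{\widehat\Sigma_{aa'}+w_a^2\,1_{\{a=a'\}}}{w_a+w_{a'}} .
$$

The quantile $\widehat q$ is found by simulating Gaussian vectors. The exponents in $b$, $k_n$, $J_0$ and $J$ were chosen for short proofs and are not tuned for finite samples.

Using many bandwidths matters. With one bandwidth $a$ in time and one bandwidth $a'$ in the strike, the usual count for twice differentiable prices gives a squared error of order $a+a'^4+1/(naa')$. This suggests the rate $n^{-2/9}$. Theorem 1 gives $n^{-1/4}$, the rate for tracking a single Brownian price, uniformly over strikes and without differentiability.

### 3.2 Reading the Bands

Suppose the market has finitely many factors, so that $\Sigma_t=\sum_ax_a\,e_a\otimes e_a$ with orthonormal $e_a$. Then $\xi_0=\sum_ax_a^{1/4}\zeta_ae_a$ with independent standard normal $\zeta_a$. The efficient error lies in the span of the factors, although the estimator is told neither their number nor their shape.

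The numerator of (3) removes the part of the error that a BS delta hedge explains. In a BS market nothing remains, so $q_0=0$. This is why the coverage statement of Theorem 4 requires $q_0>0$. With fixed $\delta$ no such restriction is needed.

Coverage refers to the joint law of the surface and the trades in a given market. It is not uniform over markets or over deterministic surfaces, so there is no conflict with the impossibility of honest adaptive intervals (Low, 1997). Exceptional times cannot be avoided. If an announcement moves prices exactly at $t$, the trades up to $t$ cannot reveal the new surface.

## 4 Conclusion

Martingale dynamics and convexity in the strike suffice for asymptotically exact simultaneous inference on a moving IVS at almost every time. The operator $\Sigma_t^{1/2}$ gives the best possible accuracy under Gaussian errors, and a model-free kernel estimator approaches it.

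The remaining restrictions concern mainly the trading mechanism. We have not treated order flow that depends on the market, serially dependent errors, or estimation of $\pi$ and $W$. The point estimate is not constrained to be free of arbitrage. We also leave open whether one choice of $\delta_n$ is exactly efficient in every market without (A5).

## A Proofs

We work under $Q$ and transfer the results to $P$ at the end. Constants $C$ may depend on $t$ and change from line to line. For an operator $A$ put $\|A\|_*=\|\Lambda^{-1/2}A\Lambda^{-1/2}\|_{op}$.

### Preliminaries

Let $\mathbb B$ be the separable Banach space with norm

$$
\|f\|_{\mathbb B}=\sum_{j\ge0}2^{j/2}\max_{|\lambda|=j}|\langle f,\psi_\lambda\rangle| .
$$

By (A2) and (A3), $|\psi_\lambda|\le C2^{|\lambda|/2}$, and boundedly many functions of each level are nonzero at any point. Hence

$$
\|f\|_\infty\le C\|f\|_{\mathbb B}\le C'\|f\|_H,\qquad \|f\|_{\mathbb B}\le C2^{J/2}\|f\|\quad(f\in\mathcal V_J). \tag{4}
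$$

We prove the limit theorems for prices in $\mathbb B$.

On each string, $X_s$ is convex and its slope varies by at most one. On a cell it differs from its chord by at most the length of the cell times the increase of the slope over the cell. For $|\lambda|=j\ge1$, the function $\psi_\lambda$ is orthogonal to affine functions on its cell, and $\int|\psi_\lambda|d\rho\le C2^{-j/2}$. Summing over cells gives

$$
\sum_{|\lambda|=j}|\langle X_s,\psi_\lambda\rangle|\le C2^{-3j/2}.
$$

For $d\ge0$ it follows that

$$
\|X_s-\Pi_dX_s\|_{\mathbb B}\le C2^{-d},\qquad \|X_s-\Pi_dX_s\|_H^2\le C2^{-d/2}. \tag{5}
$$

Also $\|X_s\|_H\le C(1+S_s)$. So $X$ is a square integrable martingale in $H$, and we take a càdlàg version.

We use three facts on centered Gaussian vectors $\xi$ in $\mathbb B$. The last two are consequences of the log-concavity of Gaussian measures (Bogachev, 1998).

**(G1)** Suppose that $\operatorname{Var}\langle\xi,\psi_\lambda\rangle\le Mg_{|\lambda|}$ for all $\lambda$. The bound on the expected maximum of Gaussian variables gives

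$$
E\|\xi-\Pi_d\xi\|_{\mathbb B}\le C\sqrt M\sum_{j>d}\sqrt j\,2^{-j/8}.
$$

Thus every covariance matrix with this bound defines a law on $\mathbb B$. Among such laws, entrywise convergence of covariances implies weak convergence.

**(G2)** For every function $f$ and every $c\ge0$, the probability of $\{\|L\xi-f\|_{\mathcal C}\le c\}$ is at most that of $\{\|L\xi\|_{\mathcal C}\le c\}$ (Anderson's inequality).

**(G3)** Either $\|L\xi\|_{\mathcal C}=0$ almost surely, or its distribution function is continuous and strictly increasing on $[0,\infty)$ and vanishes at zero.

Put $\Pi_{-1}=0$, $v_d(s)=E\|X_s-\Pi_dX_s\|_H^2$ and $v=v_{-1}$. These functions are nondecreasing. Call $t$ *regular* if the following conditions hold.

1. For every $d$, $v_d'(t)$ exists and the measure $dv_d-v_d'(t)\,ds$ has total variation $o(a)$ on $(t-a,t]$ as $a\downarrow0$.
2. $\sum_d2^{d/4}v_d'(t)<\infty$.
3. Almost surely, all covariations defining $\Sigma_t$ are differentiable at $t$.
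4. Almost surely, the density process of $P$ with respect to $Q$ does not jump at $t$.

Almost every $t$ is regular, by Lebesgue's differentiation theorem, Fubini's theorem and (5). Fix a regular $t$. Then $X_t=X_{t-}$ almost surely, $\Sigma_t$ is $\mathcal F_{t-}$-measurable, and

$$
E\|X_t-X_{t-a}\|_H^2\le Ca. \tag{6}
$$

Fatou's lemma gives

$$
E\sum_{|\lambda|>d}g_{|\lambda|}^{-2}\langle\psi_\lambda,\Sigma_t\psi_\lambda\rangle\le v_d'(t). \tag{7}
$$

In particular $\Sigma_t$ is the covariance of a Gaussian vector in $H$, and $\|\Sigma_t\|_*<\infty$.

**LEMMA 1.** *Fix $s>0$ and let $x^a(u)=a^{-1/2}(X_{t-sa+ua}-X_{t-sa})$ for $0\le u\le s$. As $a\to0$, the conditional law of $x^a$ given $\mathcal F_{t-sa}$ converges in probability to the law of an $H$-valued Brownian motion $\Xi$ with covariance $\Sigma_t$. In particular $x^a\to\Xi$ stably.*

*Proof.* We use Theorem 7.1.4(a) of Ethier and Kurtz (1986). It states that martingales in $\mathbb R^r$, started at zero, converge weakly to a Brownian motion with covariance $\Sigma$ if their largest jump tends to zero in $L^1$ and their covariation at each time $u$ tends to $u\Sigma$ in probability.

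Fix $d$. By condition 3, $[\Pi_dx^a]_u\to u\Pi_d\Sigma_t\Pi_d$ almost surely. The trace is monotone in $u$ with a continuous limit, so the largest jump tends to zero. This jump is bounded in $L^2$ by (6), hence tends to zero in $L^1$.

The average covariation of $\Pi_dX$ over $(t-2sa,t-sa]$ is $\mathcal F_{t-sa}$-measurable and tends to $\Pi_d\Sigma_t\Pi_d$. Every sequence $a\to0$ therefore has a subsequence along which, almost surely, the hypotheses of the cited theorem hold under the conditional laws. This proves the claim for $\Pi_dx^a$.

By Doob's inequality,

$$
\limsup_{a\to0}E\sup_u\|x^a(u)-\Pi_dx^a(u)\|_H^2\le4s\,v_d'(t).
$$

By (7) the same bound holds for $\Xi$. Let $d\to\infty$. Stability follows because $E[U\mid\mathcal F_{t-sa}]\to U$ in $L^1$ for integrable $\mathcal F_{t-}$-measurable $U$. ∎

**LEMMA 2.** *In probability, $\|\widehat\Sigma-\Sigma_t\|_*\to0$ and $\sup_{t-b\le s\le t}\|X_s-\bar X\|_\infty\to0$.*

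*Proof.* For a function $f$ on $\mathcal Z$,

$$
E\,W(Z_i)f(Z_i)\Psi_j(Z_i)=\Pi_jf. \tag{8}
$$

Given the market, each coefficient of $\bar X(s)$ has variance at most $Ch(1+\sup_{u\le1}S_u^2)$. The conditional expected squared $H$-norm of the sampling error of $\bar X(s)$ is therefore $O_P(2^{7J_0/2}h)=O_P(n^{-13/40})$. The sum of these squared norms over the $k_n+1$ pilots is $O_P(bn^{-1/8})$.

The conditional mean of $\bar X(s_k)$ is an average of values $\Pi_{J_0}X_u$ with $s_k-2h\le u\le s_k$. By condition 1,

$$
\sum_k\{v(s_k)-v(s_k-2h)\}\le Ck_nh+o(b)=o(b).
$$

Thus $\sum_k\|\bar X(s_k)-\Pi_{J_0}X_{s_k}\|_H^2=o_P(b)$. The second claim follows from this, (4), (5) and Doob's inequality.

For the first claim we may now replace $\bar X(s_k)$ by $\Pi_{J_0}X_{s_k}$, using the Cauchy-Schwarz inequality. Levels above a fixed $d$ contribute an expected $H$-trace of at most $v_d'(t)+o(1)$. In view of (7), it suffices to treat $\Pi_dX$.

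Apply Lemma 1 with $a=b$ and $s=2$. By Itô's formula, the realized covariance of $\Pi_dx^b$ on $[0,1]$ differs from $[\Pi_dx^b]_1$ by stochastic integrals against $\Pi_dx^b$. Their integrands are bounded by the oscillation of $x^b$ over intervals of length $1/k_n$. This oscillation tends to zero in probability, since $\Xi$ is continuous. Stop the integrands when they exceed a small constant. The Itô isometry and (6) then show that the integrals tend to zero in probability. Finally, $[\Pi_dx^b]_1\to\Pi_d\Sigma_t\Pi_d$. ∎

The next lemma controls the kernel in the uniform norm, although $G$ need not be diagonal in our basis.

**LEMMA 3.** *If $\delta\Lambda\le G^2\le M\Lambda$, then for $|\lambda|=j$, $x\in H$ and $u>0$,*

$$
|\langle\psi_\lambda,Ge^{-uG}x\rangle|\le C_M\,\delta^{-1/2}\min\Big(\frac{g_j}{1+u},\frac1{u^2}\Big)\|x\|_H. \tag{9}
$$

*If $x(u)$ is random with $E\|x(u)\|_H\le a\sqrt{1+u}$, then for $d\ge-1$,*

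$$
E\Big[1_{\{\delta\Lambda\le G^2\le M\Lambda\}}\Big\|(1-\Pi_d)\int_0^\infty Ge^{-uG}x(u)\,du\Big\|_{\mathbb B}\Big]\le C_M\,a\,\delta^{-1/2}2^{-d/8}. \tag{10}
$$

*No independence between $G$ and $x$ is required.*

*Proof.* The left side of (9) is at most

$$
\|\Lambda^{1/2}Ge^{-uG}\psi_\lambda\|\,\|x\|_H\le\delta^{-1/2}\|G^2e^{-uG}\psi_\lambda\|\,\|x\|_H .
$$

We have $\|G\psi_\lambda\|\le\sqrt Mg_j$. The spectral theorem gives $\|Ge^{-uG}\|_{op}\le\min(\sqrt M,1/u)$ and $\|G^2e^{-uG}\|_{op}\le u^{-2}$. This proves (9).

The bound (9) is the same for all $\lambda$ of level $j$, so it also bounds their maximum. Moreover

$$
\int_0^\infty\min\Big(\frac{g_j}{1+u},\frac1{u^2}\Big)\sqrt{1+u}\,du\le Cg_j^{1/2}.
$$

Since $2^{j/2}g_j^{1/2}=2^{-j/8}$, summing over $j>d$ proves (10). ∎

### PROOF OF THEOREM 1

With $i=\lfloor nt\rfloor-l$, put

$$
\zeta_l=W(Z_i)\{Y_i-\bar X(Z_i)\}\Psi_J(Z_i)-\Pi_J(X_{t_i}-\bar X).
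$$

Let $x_n(u)=n^{1/4}(X_{t_i}-X_t)$ for $lh\le u<(l+1)h$ and $l<n_b$, and let $x_n(u)=0$ for $u\ge n_bh$. Since $\sum_lA_l=1-e^{-n_bhG}$,

$$
n^{1/4}(\widehat X_t-X_t)=D_n+N_n+n^{1/4}(\Pi_JX_t-X_t)+n^{1/4}e^{-n_bhG}(\bar X-\Pi_JX_t), \tag{11}
$$

where

$$
D_n=\Pi_J\int_0^\infty Ge^{-uG}x_n(u)\,du,\qquad N_n=n^{1/4}\sum_lA_l\zeta_l .
$$

The third term of (11) is $O(n^{-1/20})$ in $\mathbb B$ by (5). On $\mathcal V_J$ we have $G\ge\sqrt\delta\,g_J\ge\sqrt\delta\,n^{-3/8}$, while $n_bh\sim n^{2/5}$. So on $\mathcal V_J$, for large $n$,

$$
\|e^{-n_bhG}\|_{op}\le\exp\big(-\tfrac12\sqrt\delta\,n^{1/40}\big). \tag{12}
$$

By (4), the fourth term is negligible too.

By Lemma 2, $G\to G_\delta$ in operator norm, in probability. Let $\mathcal A_n$ be the $\sigma$-field generated by the market and the trades up to $t-b$. We may work on the $\mathcal A_n$-measurable event

$$
\Omega_n=\Big\{G^2\le M\Lambda,\ \sup_{t-b\le s\le t}\|X_s-\bar X\|_\infty\le1\Big\},
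$$

whose probability is eventually close to one when $M$ is large.

*The error term.* Given $\mathcal A_n$, the $\zeta_l$ are independent, and centered by (8). For $f\in\mathcal V_J$ we have

$$
\operatorname{Var}(\langle f,\zeta_l\rangle\mid\mathcal A_n)=\|f\|^2\{1+O(\|X_{t_i}-\bar X\|_\infty^2)\},
$$

$$
E(\langle f,\zeta_l\rangle^{10}\mid\mathcal A_n)\le C\|f\|_\infty^8\|f\|^2 .
$$

Summing a geometric series gives

$$
\sqrt n\sum_lA_l^2=h^{-1}\tanh(hG/2)\,(1-e^{-2n_bhG})\le G/2. \tag{13}
$$

Let $|\lambda|=j\le J$. Then $\langle\psi_\lambda,G\psi_\lambda\rangle\le\|G\psi_\lambda\|\le\sqrt Mg_j$, and by (4),

$$
n^{1/4}\|A_l\psi_\lambda\|_\infty\le Cn^{1/4}2^{J/2}h\|G\psi_\lambda\|\le C_Mn^{-1/10}g_j .
$$

So $\langle N_n,\psi_\lambda\rangle$ has conditional variance at most $C_Mg_j$. The conditional tenth moments of its summands add up to at most $C_Mn^{-4/5}g_j^9$. Rosenthal's inequality now gives

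$$
E(\langle N_n,\psi_\lambda\rangle^{10}\mid\mathcal A_n)\le C_Mg_j^5 .
$$

Level $j$ has $O(2^j)$ coefficients. Therefore

$$
E(\|N_n-\Pi_dN_n\|_{\mathbb B}\mid\mathcal A_n)\le C_M\sum_{j>d}2^{j/2}2^{j/10}g_j^{1/2}=C_M\sum_{j>d}2^{-j/40}. \tag{14}
$$

For fixed $d$, Lemma 2, (12) and (13) show that the conditional covariance of $\Pi_dN_n$ tends to $\Pi_dG_\delta\Pi_d/2$. The tenth-moment bound verifies Lyapunov's condition. Together with (14), the conditional law of $N_n$ given $\mathcal A_n$ converges in probability to $\mathcal N(0,G_\delta/2)$ on $\mathbb B$.

*The movement term.* By (6), $E\|x_n(u)\|_H\le C\sqrt{1+u}$. So (10) controls the levels of $D_n$ above $d$, uniformly in $n$. For a fixed coefficient, (9) shows that the range $u>s$ contributes $O(s^{-1/2})$ in expectation on $\Omega_n$.

On $[0,s]$ the kernel converges uniformly to $G_\delta e^{-uG_\delta}$. By Lemma 1 and time reversal of the Brownian limit, $x_n$ converges stably on $[0,s]$ to a Brownian motion $\Xi$ with covariance $\Sigma_t$. Hence $D_n$ converges stably in $\mathbb B$, and the coefficients of the limit are

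$$
\int_0^\infty\langle G_\delta e^{-uG_\delta}\psi_\lambda,\Xi(u)\rangle\,du=\int_0^\infty\langle e^{-uG_\delta}\psi_\lambda,d\Xi(u)\rangle .
$$

The boundary term in this integration by parts vanishes. Indeed, since $\Sigma_t\le G_\delta^2$, its variance at $u$ is at most $u\|G_\delta e^{-uG_\delta}\psi_\lambda\|^2\le1/u$. The limit of $D_n$ thus has covariance $\int_0^\infty e^{-uG_\delta}\Sigma_te^{-uG_\delta}du$.

Because $D_n$ is $\mathcal A_n$-measurable, the limits of $D_n$ and $N_n$ are conditionally independent. Their sum has covariance $V_\delta$.

*The operator inequalities.* Let $G\ge0$ be injective and let $A$ be bounded. Since $e^{-uG}\to0$ strongly,

$$
\int_0^\infty e^{-uG}(GA+AG)e^{-uG}du=A .
$$

Suppose $0\le\Sigma\le G^2$. Taking $A=G/2$ shows that $V(\Sigma,G)=\int_0^\infty e^{-uG}(G^2+\Sigma)e^{-uG}du\le G$. Taking $A=\Sigma^{1/2}$ gives

$$
V(\Sigma,G)-\Sigma^{1/2}=\int_0^\infty e^{-uG}(G-\Sigma^{1/2})^2e^{-uG}du\ge0 .
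$$

Thus

$$
\Sigma^{1/2}\le V(\Sigma,G)\le G\qquad\text{whenever }0\le\Sigma\le G^2. \tag{15}
$$

In particular, $V_\delta$ and $V_0$ satisfy the variance bound in (G1). ∎

### PROOF OF THEOREM 2 AND COROLLARY 1

By (A4) and compactness, the pairs $(X_t(z),S_t)$ with $z\in\mathcal C$ stay a positive distance inside the domain of the BS inversion. The inversion is smooth there, with derivative (3). Theorem 1 and a Taylor expansion give the limit $L\xi_\delta$. They also show that the estimated operator $L$ converges in operator norm.

Next, $\widehat V\to V_\delta$ entrywise in probability. On $\Omega_n$, the entries of the integrand in (2) are bounded by $\min(M,u^{-2})$, so Lemma 2 and dominated convergence apply. By (15), the diagonal entries of $\widehat V$ are at most $\sqrt Mg_{|\lambda|}$. So (G1) shows that $\mathcal N(0,\widehat V)$ converges weakly, in probability, to $\mathcal N(0,V_\delta)$.

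By operator monotonicity of the square root, $V_\delta\ge G_\delta/2\ge\sqrt\delta\,\Lambda^{1/2}/2$. Hence $L\xi_\delta(z)$ has positive variance. By (G3), $\widehat q\to q_\delta$ and $F_\delta(q_\delta)=1-\alpha$. Stable convergence gives the coverage statement.

For the corollary, (15) yields

$$
\|V_\delta-V_0\|_{op}\le\|G_\delta-\Sigma_t^{1/2}\|_{op}\le\sqrt\delta .
$$

By (G1), $\xi_\delta\to\xi_0$ in conditional law. By (G3) the quantiles converge, also in the degenerate case $q_0=0$. ∎

### PROOF OF THEOREM 3

We prove the inequality with a bounded, nonnegative, $\mathcal F_{t-}$-measurable weight inserted on both sides. Fix $s>0$ and reveal $\mathcal F_{t-sh}$ to the estimator. For large $n$ this contains $\mathcal F_{t-a_n}$.

Let $x^h$ be as in Lemma 1. Since times to expiry change by $sh=o(n^{-1/4})$, a Taylor expansion gives, uniformly on $\mathcal C$,

$$
n^{1/4}(\sigma_t-\sigma_{t-sh})=L_nx^h(s)+o_P(1).
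$$

Here $L_n$ is the operator (3) at time $t-sh$, and $L_n\to L$ in probability. The quantities $\sigma_{t-sh}$ and $L_n$ are known to the estimator. The radius $c$ and the weight are limits in probability of $\mathcal F_{t-sh}$-measurable variables.

Pass to a subsequence along which these convergences and that of Lemma 1 hold almost surely, and condition on $\mathcal F_{t-sh}$. We may then treat the limits $\Sigma_t$, $L$ and $c$ as constants. Trades before $t-sh$ give no further information on $x^h$. The remaining trades are equivalent to

$$
\big(Z_i,\ n^{-1/4}x^h(u_i)(Z_i)+\varepsilon_i\big),
$$

where the points $u_i\in(0,s]$ have spacing $h$.

By Skorokhod's representation, we may assume that $x^h\to\Xi$ uniformly in $H$, almost surely. Divide $(0,s]$ into $r$ equal intervals. On each, replace $\Xi$ by the value of $\Pi_d\Xi$ at the left endpoint, and call the resulting step function $\Xi^\circ$.

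Given the paths, the Kullback-Leibler divergence between the data generated by $x^h$ and by $\Xi^\circ$ is

$$
\frac h2\sum_i\|x^h(u_i)-\Xi^\circ(u_i)\|^2 .
$$

It tends to zero in probability as $n$, $r$ and $d$ tend to infinity in this order. By Pinsker's inequality we may therefore assume that the data are generated by $\Xi^\circ$. We may also replace the target $L_nx^h(s)$ by $L\Pi_d\Xi(s)$, if we increase $c$ by an arbitrary $\epsilon>0$. Both changes cost a probability that vanishes in the same iterated limit.

The new model is a finite-dimensional linear regression with a Gaussian prior and Gaussian errors. The posterior of $\Pi_d\Xi(s)$ is Gaussian, with a covariance that depends only on the design. By the law of large numbers, the information matrix of each of the $r$ intervals tends to $s/r$ times the identity on $\mathcal V_d$.

The limiting model decouples in an eigenbasis of $\Sigma^{(d)}=\Pi_d\Sigma_t\Pi_d$. For an eigenvalue $x$, the posterior variance is the term $y_r$ of the recursion

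$$
y_0=0,\qquad y_{l+1}=\frac{y_l}{1+y_ls/r}+\frac{xs}r .
$$

As $r\to\infty$, $y_r$ converges to the solution at time $s$ of $y'=x-y^2$, $y(0)=0$. This solution is $\varphi_s(x)=\sqrt x\tanh(s\sqrt x)$.

By (G2), the conditional coverage of any estimator is thus asymptotically at most

$$
\Pr\big(\|L\xi^{d,s}\|_{\mathcal C}\le c+\epsilon\big)+o_d(1),\qquad \xi^{d,s}\sim\mathcal N\big(0,\varphi_s(\Sigma^{(d)})\big),
$$

where $o_d(1)\to0$ as $d\to\infty$. The diagonal entries of $\varphi_s(\Sigma^{(d)})$ are at most $\|\Sigma_t\|_*^{1/2}g_{|\lambda|}$. Moreover $\varphi_s(\Sigma^{(d)})\to\varphi_s(\Sigma_t)$ as $d\to\infty$, and $\varphi_s(\Sigma_t)\to\Sigma_t^{1/2}$ as $s\to\infty$, both in operator norm.

Use (G1) and the portmanteau theorem to let $d\to\infty$, and then let $\epsilon\downarrow0$. Integrate over the conditioning, using the reverse Fatou lemma. Finally let $s\to\infty$, again by (G1) and the portmanteau theorem. This gives the bound with $F_0(c)$. ∎

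### PROOF OF THEOREM 4

For almost every $t$, $\Sigma_t=\Gamma_t\Gamma_t^*$, where the adjoint is taken in $L^2(\rho)$. The jumps do not contribute, since their covariation is singular with respect to Lebesgue measure. Put

$$
\Gamma_\circ=\Gamma_{t-3b},\qquad \Sigma_\circ=\Gamma_\circ\Gamma_\circ^* .
$$

On $[t-3b,t]$ write $X=X^\circ+X'$, where $X^\circ_s=\Gamma_\circ(B_s-B_{t-3b})$. Below, $\kappa>0$ is a constant that may decrease from line to line. Assumption (A5) gives

$$
E\|X'_s-X'_u\|_H\le Cn^{-\kappa}|s-u|^{1/2}. \tag{16}
$$

For disjoint intervals $(u_k,u_k']$ in $[t-3b,t]$ it also gives

$$
E\Big(\sum_k\|X'_{u_k'}-X'_{u_k}\|_H^2\Big)^{1/2}\le C(b^{(1+\gamma)/2}+b^{1/p})\le Cn^{-\kappa}\sqrt b .
$$

For the jump part we have bounded the $\ell^2$-norm by the $\ell^p$-norm.

Now repeat the proof of Lemma 2. The sampling errors of the pilots, their time lags and the contribution of $X'$ are all polynomially small. The realized covariance of $X^\circ$ is within $O_P(k_n^{-1/2})$ of $\Sigma_\circ$ in $\|\cdot\|_*$. By (7), condition 2 and (A5),

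$$
E\|(1-\Pi_{J_0})\Gamma_\circ\|_{HS}^2\le C(2^{-J_0/4}+b^\gamma).
$$

Hence $\|\widehat\Sigma-\Sigma_\circ\|_*=O_P(n^{-\kappa})$. Since $\delta=1/\log n$, it follows that $\Sigma_\circ\le G^2$ with probability tending to one. Also $G\to\Sigma_t^{1/2}$ and $\Sigma_\circ^{1/2}\to\Sigma_t^{1/2}$ in operator norm, in probability.

Consider again (11). The last two terms remain negligible by (5) and (12). The analysis of $N_n$ used a lower bound on $G$ only through (12). So $N_n$ is asymptotically conditionally Gaussian, with covariance $G/2+o_P(1)$, and (14) still holds.

By (10) and (16), the contribution of $X'$ to $D_n$ is $O_P(n^{-\kappa}\sqrt{\log n})$. The same bound applies to the error made by replacing the trade times in $X^\circ$ by $t-uh$, for $u\le b/h$. The remaining range of $u$ is negligible as in (12).

The operator $G$ is determined by $\mathcal F_{t-b}$ and the trades up to $t-b$. Given these, the rest of $D_n$ is exactly Gaussian. Up to an exponentially small term, its covariance is the restriction to $\mathcal V_J$ of

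$$
\int_0^\infty e^{-uG}\Sigma_\circ e^{-uG}du\le G/2 .
$$

The total covariance is therefore $V(\Sigma_\circ,G)$, up to entries that tend to zero. By (15) it lies between $\Sigma_\circ^{1/2}$ and $G$, and so it converges to $\Sigma_t^{1/2}$. Tightness follows from (G1) and (14). This proves stable convergence to $\xi_0$.

Likewise $\widehat\Sigma^{1/2}\le V(\widehat\Sigma,G)\le G$, so $\widehat V\to\Sigma_t^{1/2}$ entrywise. The proof of Theorem 2 now applies. On $\{q_0>0\}$, (G3) gives $F_0(q_0)=1-\alpha$. ∎

### Passage to the physical measure

All estimators and targets above are measurable with respect to $\mathcal F_t$ and the trades up to $t$. By (A2), the density of $P$ with respect to $Q$ on this $\sigma$-field is the value at $t$ of the density process of the market. By condition 4, this value is $\mathcal F_{t-}$-measurable.

Convergence in probability is preserved under absolute continuity. The stable limits and the inequality of Theorem 3 were proved with arbitrary bounded $\mathcal F_{t-}$-measurable weights, nonnegative in the latter case. Truncating the density and using it as such a weight gives all statements under $P$. ∎
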